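\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rf}{\mathcal{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\PI}{P_{\mathrm{I}}}
\newcommand{\PII}{P_{\mathrm{II}}}

\title{The resolution of linear signature tests on path space}
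\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests that flag a path as novel when a linear functional of its level-$N$ signature exceeds a threshold. For a uniformly elliptic diffusion with smooth bounded coefficients, we prove that a sample path lies within rough path distance $\eta$ of the opposite decision with probability at most $N^{C\log N}\eta^{c}$, uniformly over all functionals and thresholds. This gives a lower bound on the type-II error against every alternative, singular or not, in terms of a transportation cost alone. It also gives a Berry--Esseen bound that controls the type-I error on non-Gaussian streams of length $L$ up to level $\exp(c\sqrt{\log L})$. In dimension at least two, a nonlinear function of the signature at level $O(\log L)$ separates such streams from Brownian motion without error, so linearising a test can raise the required level superpolynomially. Finally, we bound from both sides the optimal error for detecting a square-root spike in Brownian motion.
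\end{abstract}

\noindent\textbf{MSC:} 60L10, 60L20, 60F17, 62M07.

\tableofcontents

\section{Introduction}

A novelty detector for streamed data receives one path $X$ and must decide between
\[
H_0:X\sim\mu\qquad\text{and}\qquad H_1:X\sim\nu\neq\mu .
\]
Gasteratos, Jacquier, Lemercier, Lyons and Salvi \cite{GJLLS} observed that the usual signature-based detectors are built from one kind of rejection region,
\begin{equation}\label{eq:region}
\Omega=\{x:\langle w,S_N(x)\rangle>r\},
\end{equation}
where $S_N$ is the signature truncated at level $N$. The errors of this test are $\PI=\mu(\Omega)$ and $\PII=1-\nu(\Omega)$. They posed the problem of choosing $w$ and $r$ so that $\PI$ is under control and $\PII$ is small for many alternatives.

The error bounds in \cite{GJLLS} involve $\|w\|/r$, so they do not constrain the best test of a given level. The type-II bound there is void when $\nu$ is singular to $\mu$, which is the typical situation on path space, and the treatment of discrete streams is asymptotic. Two questions remain. Which alternatives can be detected at level $N$ by \emph{some} choice of $w$ and $r$? When does a threshold calibrated on a continuous model stay valid for discrete data, \emph{whichever} $w$ was learned?

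Both ask how closely the boundary of $\Omega$ can approach typical paths. Since $w$ has exponentially many coefficients, one might expect distances exponentially small in $N$. We show that this never happens.

\subsection{Contributions}

Let $\mu$ be the law of a uniformly elliptic diffusion with smooth bounded coefficients. Let $\partial_\eta\Omega$ be the set of paths whose decision can be reversed by a perturbation of size less than $\eta$ in the H\"older rough path metric. Our main result, Theorem~\ref{thm:margin}, is the margin estimate
\begin{equation}\label{eq:main}
\sup_{w,r}\ \mu(\partial_\eta\Omega)\le N^{C\log N}\,\eta^{c},
\end{equation}
where $C$ and $c>0$ do not depend on $N$. The perturbation may depend on both the path and the test.

We draw four consequences.
\begin{enumerate}
\item Every test \eqref{eq:region} satisfies $\PI+\PII\ge1-N^{C\log N}W(\mu,\nu)^c$ against every alternative $\nu$, where $W$ is a transportation cost (Theorem~\ref{thm:typeII}).
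\item If Brownian motion is replaced by a random walk with $L$ steps, or the diffusion by $L$ samples of it, all false positive rates change by at most $N^{C\log N}L^{-c}$ (Theorem~\ref{thm:typeI}).
\item There are testing problems that a nonlinear function of $S_N$ solves without error, but for which linear tests are powerless up to level $\exp(c\sqrt N)$ (Corollary~\ref{cor:sep}). Universal approximation, the usual argument for restricting to \eqref{eq:region}, therefore has a superpolynomial cost in the level.
\item In the spike model of \cite[Section~4.1]{GJLLS}, with intensity $\sqrt8+\Delta$ above the critical value, the optimal type-II error lies between $N^{-C\Delta^2\log N}$ and $N^{-c\Delta^2}$ (Theorem~\ref{thm:spike}).
\end{enumerate}
The factor $N^{C\log N}$ in \eqref{eq:main} cannot be replaced by $N^{o(1)}$ (Remark~\ref{rem:sharp}). We do not know whether $N^{C}$ is possible, and we have not optimised $c$.

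\subsection{Related work}

When $\mu$ is Wiener measure, the statistic in \eqref{eq:region} is a Gaussian polynomial of degree $N$. The standard route from closeness of values to closeness of decisions is then the Carbery--Wright inequality \cite{CW}, as in the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}. Its exponent $1/N$ is sharp, so this route needs $\eta$ to be exponentially small in $N$. On streams of length $L$ it cannot pass level $O(\log L)$.

For a fixed level, convergence of signatures of random walks is due to Breuillard, Friz and Huesmann \cite{BFH}, and rates are given by B\'enard and Breuillard \cite{BB} and Kifer \cite{Kifer}. Abi Jaber, Bastide, P\'echeul and Rey \cite{ABPR} obtain discretisation rates uniform in the level. They assume a growth condition on $w$ and, for distribution functions, a condition on the density of the statistic. We need neither. Horvath et al.\ \cite{HSSWZ} prove approximation rates for smooth functionals, which are complementary to our lower bounds.

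The closest work in method concerns Gaussian polynomial threshold functions. We borrow from O'Donnell, Servedio and Tan \cite{OST} the idea of halving an effective degree, measured by a weighted $L^2$ norm, by repeated conditioning. We also use Kane's rotation argument \cite{Kane} and a version of the derivative bound of Kelley and Meka \cite{KM}. Those works treat arbitrary polynomials under Gaussian noise or Euclidean perturbations. In the rough path metric no such general result is possible: the sign of a high Fourier coefficient of Brownian motion has degree one and arbitrarily small margin. What distinguishes signatures is the refinement inequality of Lemma~\ref{lem:refine}.

Our small-ball lemma is in the spirit of Nazarov, Sodin and Volberg \cite{NSV}. Orthogonalised signatures are studied in \cite{CFLLOT}. The chart in Lemma~\ref{lem:norming} is a form of the Lyons--Victoir extension \cite{LV,TZ}, written with the paraproduct of \cite{GIP}.

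\section{Linear tests on rough path space}

\subsection{Paths and reference measures}

Fix $d\ge1$ and $\gamma\in(\frac13,\frac12)$. Let $\X$ be the space of weakly geometric $\gamma$-H\"older rough paths $\bx=(x,\mathbb X)$ in $\R^d$ on $[0,1]$ with $x_0=0$. Put $x_{s,t}=x_t-x_s$ and
\[
\varrho(\bx,\bx')=\|x-x'\|_\gamma+\|\mathbb X-\mathbb X'\|_{2\gamma},\qquad \|\bx\|=1+\varrho(\bx,0).
\]
Measures on $\X$ are Borel with separable support. We refer to \cite{FH,FV} for background.

We always add the time coordinate $x^0_t=t$, which only enlarges the class of tests. For a word $v$ over $\{0,\dots,d\}$ of length $|v|$, let $S^v_{s,t}(\bx)$ be the corresponding iterated integral, and put $S^v=S^v_{0,1}$. We use Chen's identity and the shuffle identity freely. By \cite[Theorems~2.2.1 and 2.2.2]{Lyons},
\begin{equation}\label{eq:lyons}
|S^v_{s,t}(\bx)|\le(C\|\bx\||t-s|^\gamma)^{|v|},\qquad
|S^v_{s,t}(\bx)-S^v_{s,t}(\bx')|\le\big(C\|\bx\|+C\|\bx'\|\big)^{|v|}\varrho(\bx,\bx').
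\end{equation}
Let $\bB$ be the Stratonovich lift of a standard Brownian motion $B$. Its norm $\|\bB\|$ has an exponential tail, as does that of the Brownian bridge.

\begin{assumption}\label{ass}
The measure $\mu$ is the law of the Stratonovich lift $\bY$ of the solution of
\[
dY_t=V_0(Y_t)\,dt+\sum_{j=1}^dV_j(Y_t)\circ dB^j_t,\qquad Y_0=0.
\]
The fields $V_j:\R^d\to\R^d$ are bounded with bounded derivatives of all orders, and the matrix $V=(V_1,\dots,V_d)$ has a bounded inverse.
\end{assumption}

Write $\bY=\Phi(\bB)$, where $\Phi:\X\to\X$ is the It\^o--Lyons map. It is a bijection, with inverse the rough integral $\by\mapsto\int V(y)^{-1}(d\by-V_0(y)\,dt)$. We use the following consequences of the a priori estimates for solutions and the continuity of rough integration \cite[Chapters~4, 7 and 8]{FH}. Both $\|\Phi(\bx)\|$ and the norm of the solution as a path controlled by $\bx$ are at most $C\|\bx\|^C$. The Lipschitz constant of $\Phi^{-1}$ on $\{\|\by\|\le R\}$ is at most $CR^C$.

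We also need hypercontractivity and the Carbery--Wright inequality \cite{CW}. If $F\ne0$ lies in the sum of the Wiener chaoses of order at most $k$, then for $p\ge2$ and $t>0$,
\begin{equation}\label{eq:gauss}
\|F\|_{L^p}\le p^{k/2}\|F\|_{L^2},\qquad \pr\big(|F|\le t\|F\|_{L^2}\big)\le Ck\,t^{1/k}.
\end{equation}

\subsection{Rejection regions and their margins}

\begin{definition}
A \emph{functional of level $N$} is a map $\langle w,S(\bx)\rangle=\sum_{|v|\le N}w_vS^v(\bx)$. A \emph{linear test of level $N$} has rejection region $\Omega=\{\langle w,S\rangle>r\}$ for such a functional and some $r\in\R$. The set $\partial_\eta\Omega$ consists of all $\bx$ whose open $\varrho$-ball of radius $\eta$ meets both $\Omega$ and its complement.
\end{definition}

A one-class support vector machine with features $S_N$ is a linear test of level $N$. By the shuffle identity, thresholding a Euclidean or Mahalanobis distance to the expected signature is a linear test of level $2N$. Thresholding the corresponding conformance score to a corpus of $k$ paths gives an intersection of $k$ such regions. For it, Theorems~\ref{thm:margin}, \ref{thm:typeII} and \ref{thm:typeI} hold with an extra factor $k$. Training data are regarded as fixed.

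\section{Margin estimates for rejection regions}

We reveal Brownian motion on finer and finer grids. Given the grid values, the statistic is a polynomial in the signatures of the intervening bridges. Refining the grid by a polynomial factor halves the effective degree of this polynomial. After logarithmically many refinements it is almost constant, and we show that it stays so on a rough path ball. The last subsection transfers the result to diffusions.

In Sections~\ref{sec:refine}--\ref{sec:stable}, constants depend only on $d$ and $\gamma$, the integer $n_1$ is a sufficiently large power of two, and
\[
D=\big\lfloor\exp\sqrt{\log n_1}\big\rfloor .
\]
Thus $D$ is smaller than any fixed positive power of $n_1$, and $e^{-D}$ is smaller than any fixed negative power.

\subsection{Refinement estimates via Brownian bridges}\label{sec:refine}

Given $n\ge1$, put $t_i=i/n$ and split $\bx$ into normalised increments and bridges:
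\begin{equation}\label{eq:split}
z_i=\sqrt n\,x_{t_{i-1},t_i},\qquad b_i(s)=\sqrt n\,x_{t_{i-1},\,t_{i-1}+s/n}-sz_i,\quad s\in[0,1].
\end{equation}
Each $b_i$ inherits a rough path lift. Substituting $dx=(db_i+z_i\,ds)/\sqrt n$ shows that $S^v_{t_{i-1},t_i}(\bx)$ is a linear combination of the $S^u(b_i)$ with $|u|=|v|$, whose coefficients are polynomials of degree at most $|v|$ in $z_i$. For $\bx=\bB$ we write $Z_i$ and $\beta_i$. These are independent standard Gaussian vectors and Brownian bridges.

For a Brownian bridge $\beta$, let $\V_k\subset L^2$ be the span of the $S^v(\beta)$ with $|v|\le k$. The first level of $S(\beta)$ is deterministic, so $\V_1=\V_0=\R$. Choose an orthonormal sequence $e_0=1,e_1,\dots$, with degrees $|a|$, such that $\{e_a:|a|\le k\}$ is a basis of $\V_k$ for every $k$. Then $|a|\ge2$ for $a\ne0$, and at most $(d+1)^k$ indices have degree $k$.

For $\ba=(a_1,\dots,a_n)$ put $e_\ba=\prod_ie_{a_i}(\beta_i)$ and $|\ba|=\sum_i|a_i|$. Let $\V^n_k$ be the span of the $e_\ba$ with $|\ba|\le k$. Its elements are Gaussian polynomials of degree at most $k$. For $F=\sum c_\ba e_\ba$ and $R\ge1$, define
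\[
[F]_R^2=\sum_\ba R^{2|\ba|}c_\ba^2 .
\]
In particular $[F]_1$ is the $L^2$ norm. H\"older's inequality gives $[F]_{R^\theta}\le[F]_1^{1-\theta}[F]_R^\theta$ for $\theta\in[0,1]$. Hence
\begin{equation}\label{eq:convex}
[F]_R\le R^m[F]_1\quad\Longrightarrow\quad[F]_{\rho}\le\rho^m[F]_1\quad\text{for }1\le\rho\le R .
\end{equation}

Now split each of $\beta_1,\dots,\beta_n$ as in \eqref{eq:split}, with $K$ intervals. This produces $nK$ independent bridges, and increments that are independent of them. Freezing these increments turns $F\in\V^n_D$ into a random element $\Rf_KF$ of $\V^{nK}_D$.

\begin{lemma}\label{lem:coef}
If $|a|=k\ge2$, then $e_a=\langle w_a,S(\beta)\rangle$ almost surely, where $w_a$ has level $2k$ and the $\ell^1$ norm of its coefficients is at most $k^{Ck}$.
\end{lemma}

\begin{proof}
Realise $\beta_t=B_t-tB_1$. By substitution and the shuffle identity, $e_a$ is a functional of level $2k$ of $\bB$. Passing to It\^o integrals and integrating out the time letters gives
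\[
e_a=\sum_{l=1}^{2k}\ \sum_{j\in\{1,\dots,d\}^l}\ \int_{0<s_1<\dots<s_l<1}p_j(s_1,\dots,s_l)\,dB^{j_1}_{s_1}\cdots dB^{j_l}_{s_l},
\]
with polynomials $p_j$ of degree at most $2k-l$. By the It\^o isometry, each $p_j$ has $L^2$ norm at most one on the simplex, hence on the cube $\prod_{i\le l}[\frac{i-1}l,\frac il]$.

The normalised Legendre polynomial of degree $m$ on a side of this cube has coefficients of $\ell^1$ norm at most $\sqrt l\,(Cl)^m$. Expanding $p_j$ in the at most $4^k$ relevant products of these shows that its coefficients have $\ell^1$ norm at most $k^{Ck}$. The same bound holds in the variables $s_i-s_{i-1}$, where $s_0=0$.

The integral of $\prod_i(s_i-s_{i-1})^{m_i}$ is $\prod_im_i!$ times the It\^o iterated integral with word $0^{m_1}j_1\cdots0^{m_l}j_l$, of length at most $2k$. That integral is a combination of at most $4^k$ Stratonovich integrals of no greater length, with coefficients bounded by one. So $e_a=\langle w_a,S(\bB)\rangle$ with $w_a$ as claimed. For fixed $\beta$, the right side is a polynomial in $B_1$. Since $B_1$ is independent of $\beta$, we may set $B_1=0$.
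\end{proof}

\begin{lemma}[Refinement]\label{lem:refine}
There is $C_1\ge8$ such that, with $A=D^{C_1}$, for all $n,K\ge1$ and $F\in\V_D^n$,
\[
\ex\,[\Rf_KF]^2_{K^{1/4}}\le[F]_A^2 .
\]
\end{lemma}

\begin{proof}
Put $R=K^{1/4}$. First let $n=1$, and consider the Hilbert norm $\|F\|_*^2=\ex[\Rf_KF]_R^2$.

The It\^o--Stratonovich conversion gives $\|S^u_{s,t}(\bB)\|_{L^2}\le2^{|u|}|t-s|^{|u|/2}$. Substituting $\beta_t=B_t-tB_1$ and using H\"older's inequality and \eqref{eq:gauss}, we obtain
\begin{equation}\label{eq:bridgemom}
\|S^u_{s,t}(\beta)\|_{L^{2k}}\le k^{C|u|}|t-s|^{|u|/2}\qquad(|u|\le k,\ k\ge2).
\end{equation}
Let $g_i$ be the signature of $\beta$ on the $i$th of the $K$ intervals. Let $\bar g_i$ be its conditional mean given the increments, and put $\tilde g_i=g_i-\bar g_i$. Levels zero and one of $\tilde g_i$ vanish. For $|v|\le k$, Chen's identity gives
\[
S^v(\beta)=\sum_{v=v_0u_1v_1\cdots u_lv_l}\ \sum_{i_1<\dots<i_l}\ \prod_{j=0}^l\big(\bar g_{i_j+1}\cdots\bar g_{i_{j+1}-1}\big)^{v_j}\ \prod_{j=1}^l\tilde g_{i_j}^{\,u_j},
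\]
where $i_0=0$, $i_{l+1}=K+1$, and every $|u_j|\ge2$. The outer sum has at most $3^k$ terms.

Fix one factorisation and put $\ell=\sum_j|u_j|\ge2l$. Given the increments, a term of the inner sum involves only basis elements with $|\ba|\le\ell$ whose nonzero entries are exactly at $i_1,\dots,i_l$. These at most $K^l$ terms are therefore orthogonal for $[\cdot]_R$. By conditional independence, the factors of the first product are conditional means of signature coordinates of $\beta$. Each term has at most $k$ nonconstant factors, so by \eqref{eq:bridgemom} its second moment is at most $k^{Ck}K^{-\ell}$. The squared $*$-norm of the inner sum is thus at most
\[
K^l\cdot R^{2\ell}\cdot k^{Ck}K^{-\ell}\le k^{Ck}.
\]
Hence $\|S^v(\beta)\|_*\le k^{Ck}$, and Lemma~\ref{lem:coef} gives $\|e_a\|_*\le D^{C|a|}$ for $|a|\le D$.

For $a\neq0$, the $*$-inner product of $1$ and $e_a$ equals $\ex e_a=0$. By Cauchy--Schwarz,
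\[
\|F\|_*^2\le c_0^2+\Big(\sum_{a\ne0}(D^C/A)^{2|a|}\Big)\sum_{a\ne0}A^{2|a|}c_a^2\le[F]_A^2
\]
if $C_1$ is large. So $\Rf_K$ is a contraction between Hilbert spaces when $n=1$. For general $n$ it is a restriction of the $n$th tensor power of that contraction.
\end{proof}

\subsection{Degree reduction via small-ball estimates}

\begin{definition}
An element $F\in\V^n_D$ is \emph{$m$-tame} if $[F]_A\le A^m[F]_1$.
\end{definition}

Every element is $D$-tame. The next lemma says that the small values of an $m$-tame element are as rare as those of a polynomial of degree $O(m)$.

\begin{lemma}\label{lem:small}
Let $F\ne0$ be $m$-tame, with $m\in\{1,\dots,2D\}$. Then for all $t>0$,
\[
\pr\big(|F|\le t^m[F]_1\big)\le A\,t^{1/50}+2e^{-D}.
\]
\end{lemma}

\begin{proof}
Assume $[F]_1=1$. Let $F^{(k)}$ be the part of $F$ with $|\ba|=k$, so that $[F^{(k)}]_1\le A^{m-k}$. The truncation $F'=\sum_{k\le4m}F^{(k)}$ satisfies $[F-F']_1\le A^{-3m}$ and $[F']_1\ge\frac12$. By \eqref{eq:gauss} and Chebyshev's inequality,
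\begin{equation}\label{eq:median}
\pr(|F|<A^{-m})\le\pr(|F'|\le2A^{-m})+A^{-4m}\le CDA^{-1/4}\le\tfrac12 .
\end{equation}

Let $\beta'$ be an independent copy of $\beta=(\beta_1,\dots,\beta_n)$. By multilinearity of iterated integrals,
\[
f(e^{\mathrm i\theta})=F(\beta\cos\theta+\beta'\sin\theta)=\sum_{|j|\le D}\hat f_je^{\mathrm ij\theta}
\]
is a trigonometric polynomial. Its law is invariant under rotations of the circle. The part $F^{(k)}$ contributes only to the coefficients with $|j|\le k$, and each contribution has $L^D$ norm at most $D^{k/2}A^{m-k}$. Therefore $U=\sum_jA^{|j|/2}|\hat f_j|$ satisfies
\[
\|U\|_{L^D}\le A^m\sum_{k\ge0}(2k+1)(D/A)^{k/2}\le2A^m,\qquad\text{so}\qquad\pr(U>A^{2m})\le e^{-D}.
\]

Work on the rotation-invariant event $E=\{U\le A^{2m},\ \max_{|\zeta|=1}|f(\zeta)|\ge A^{-m}\}$. Let $\zeta_j$ be the at most $2D$ zeros of $f$ in $\mathbb C\setminus\{0\}$. On the unit circle,
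\[
|f|=H\prod_j\phi_j,\qquad\phi_j(\zeta)=\frac{|\zeta-\zeta_j|}{\max(1,|\zeta_j|)}\le2,
\]
where $\log H$ is the mean of $\log|f|$. Call a zero \emph{near} if $1/(4D)\le|\zeta_j|\le4D$, and let $l$ be the number of near zeros. The product of the other $\phi_j$ lies in $[\frac12,2]$, so $H\ge2^{-l-1}A^{-m}$.

We have $|f|\le U$ on the circles of radii $A^{\pm1/2}$. Jensen's formula on these two circles and on the unit circle gives
\[
l\log\frac{A^{1/2}}{4D}\le\sum_j\Big(\tfrac12\log A-\big|\log|\zeta_j|\big|\Big)^+\le2\log\frac UH\le\log\big(4^{l+1}A^{6m}\big).
\]
Since $A^{1/2}/(16D)\ge A^{1/4}\ge4$, it follows that $l\le25m$. Consequently $|f|\ge A^{-2m}\prod_{\text{near}}\phi_j$ on the unit circle.

The mean of each $\phi_j^{-1/2}$ over the circle is bounded by an absolute constant. By H\"older's inequality, the mean of $|f|^{-1/(50m)}$ is then at most $CA^{1/25}$ on $E$. Rotation invariance and Markov's inequality give
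\[
\pr\big(\{|f(1)|\le t^m\}\cap E\big)\le CA^{1/25}t^{1/50}.
\]
Finally, $f(1)$ and $f(\mathrm i)$ are independent copies of $F$. By \eqref{eq:median},
\[
\tfrac12\pr(|F|\le t^m)\le\pr\big(|f(1)|\le t^m,\ |f(\mathrm i)|\ge A^{-m}\big)\le CA^{1/25}t^{1/50}+e^{-D}.\qedhere
\]
\end{proof}

\begin{lemma}[Halving]\label{lem:half}
Let $F$ be $m$-tame, with $m\in\{1,\dots,2D\}$. Let $K\ge1$, $R=K^{1/4}$ and $\sigma=1/800$. Then
\[
\pr\big([\Rf_KF]_R>R^{m/2}[\Rf_KF]_1\big)\le2A^2K^{-\sigma}+3e^{-D}.
\]
The same bound holds for the probability that $\Rf_KF$ is not $(m/2)$-tame.
\end{lemma}

\begin{proof}
We may assume $[F]_1=1$. By Lemma~\ref{lem:refine},
\[
\pr\big([\Rf_KF]_R>R^{m/4}\big)\le\min\{1,(A^2R^{-1/2})^m\}\le A^2R^{-1/2}.
\]
If $[\Rf_KF]_1<R^{-m/4}$, then $|F|\le(2R^{-1/4})^m$ with conditional probability at least $\frac34$. Lemma~\ref{lem:small} therefore gives
\[
\pr\big([\Rf_KF]_1<R^{-m/4}\big)\le2AR^{-1/200}+3e^{-D}.
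\]
Adding the two bounds proves the first claim. The second follows from \eqref{eq:convex} when $R\ge A$, and is trivial when $R<A$.
\end{proof}

\subsection{Stability under rough path perturbations}\label{sec:stable}

Perturbations of the grid values will be handled by the following elementary fact; compare \cite[Lemma~1.6]{KM}.

\begin{lemma}\label{lem:poly}
Let $Q$ be a polynomial of degree at most $D$ from $\R$ to a Euclidean space. For $\lambda>0$, the set $\{|Q'|>\lambda|Q|\}$ has Lebesgue measure at most $16D^2/\lambda$.
\end{lemma}

\begin{proof}
For scalar $Q$, every point of the set lies within $D/\lambda$ of a complex zero, so the measure is at most $2D^2/\lambda$. In general, let $g$ be a standard Gaussian vector. At a point of the set, with probability at least $\frac12$ we have both $|\langle g,Q'\rangle|>\frac12|Q'|$ and $|\langle g,Q\rangle|\le2|Q|$. Apply the scalar case to $\langle g,Q\rangle$ with $\lambda/4$, and use Fubini's theorem.
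\end{proof}

To treat diffusions we need more general statistics, which may also depend on a rounded version of the path.

\begin{definition}
An \emph{$(n,k)$-polynomial} is a linear combination of the maps
\[
\bx\mapsto\prod_{i=1}^nS^{v_i}_{(i-1)/n,\,i/n}(\bx),\qquad\sum_i|v_i|\le k.
\]
The \emph{cell} of $\bx$ is $\kappa(\bx)=\big(\lfloor n_1^2\,x_{(i-1)/n_1,\,i/n_1}\rfloor\big)_{i\le n_1}\in\mathbb Z^{dn_1}$, with rounding in each coordinate.
\end{definition}

An $(n,k)$-polynomial is an $(nK,k)$-polynomial, by Chen's identity. Degrees add under multiplication, by the shuffle identity.

\begin{proposition}\label{prop:core}
There is $C_0\ge11$, depending only on $d$ and $\gamma$, with the following property. Let $(G_\kappa)_{\kappa\in\mathbb Z^{dn_1}}$ be any family of $(n_1,D)$-polynomials. With probability at least $1-1/n_1$, there is a real number $\lambda$ such that
\[
|G_{\kappa(\bB)}(\bx)-\lambda|\le|\lambda|/10\qquad\text{whenever }\varrho(\bx,\bB)\le n_1^{-C_0}.
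\]
\end{proposition}

\begin{proof}
Extend $e_a$ to $\X$ by $e_a=\langle w_a,S\rangle$, as in Lemma~\ref{lem:coef}. For each power of two $n\ge n_1$, the splitting \eqref{eq:split} gives polynomials $c^\kappa_\ba$ of degree at most $D$ on $\R^{dn}$ such that
\begin{equation}\label{eq:expand}
G_\kappa(\bx)=\sum_{|\ba|\le D}c_\ba^\kappa(z)\prod_{i=1}^ne_{a_i}(b_i)
\end{equation}
holds almost surely at $\bx=\bB$. For $\frac13<\gamma'<\gamma$, both sides are continuous in the $\gamma'$-H\"older metric, and $\X$ lies in the support of $\bB$ for that metric \cite[Chapter~13]{FV}. So \eqref{eq:expand} holds on all of $\X$.

From now on $\kappa=\kappa(\bB)$, and we drop it from the notation. Let $\F_n=\sigma(B_{i/n}:i\le n)$. Then $F_n=\sum_\ba c_\ba(Z)e_\ba$ is an $\F_n$-measurable element of $\V^n_D$. Moreover $F_{nK}=\Rf_KF_n$, where the newly frozen increments are independent of $\F_n$.

\medskip\noindent\emph{Step 1: reduction to an almost constant function.}
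Let $J=\lceil\log_2D\rceil$ and $\tau_0=n_1$. For $j<J$, let $\tau_{j+1}$ be the least power of two $n\ge\tau_j$ for which $F_n$ is $2^{J-j-1}$-tame. These are stopping times, and $F_{\tau_0}$ is $2^J$-tame. Put
\[
K_*=n_1^{C_2},\qquad C_2=\lceil2(6C_1+2)/\sigma\rceil .
\]
For powers of two $K\le K_*$ we have $e^{-D}\le K^{-\sigma}$. So on $\{\tau_j<\infty\}$, Lemma~\ref{lem:half} gives
\[
\pr\big(\tau_{j+1}/\tau_j>K\mid\F_{\tau_j}\big)\le5A^2K^{-\sigma}.
\]
Let $K_j=\min(\tau_{j+1}/\tau_j,K_*)$, with $K_j=1$ if $\tau_j=\infty$. Summing over dyadic $K$ gives $\ex[K_j^{\sigma/2}\mid\F_{\tau_j}]\le A^3$. Hence
\[
\ex\prod_{j<J}K_j^{\sigma/2}\le A^{3J}\le e^{6C_1\log^2D}\le n_1^{6C_1}.
\]
If $\tau_J>n_1K_*$, then $\prod_jK_j\ge K_*$. By Markov's inequality, this has probability at most $n_1^{-2}$.

Fix $n=n_1K_*^2$ for the rest of the proof. On $\{\tau_J\le n_1K_*\}$, apply Lemma~\ref{lem:half} to $F_{\tau_J}$ with $m=1$ and $K=n/\tau_J\ge K_*$, and then use \eqref{eq:convex}. Outside an event of total probability $2n_1^{-2}$, we get $[F_n]_{n_1^2}\le n_1[F_n]_1$.

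Write $F_n=\lambda+F^\circ$, where $\lambda=c_0(Z)$ is the constant term. All terms of $F^\circ$ have degree at least two, so
\[
[F^\circ]_{n_1}\le n_1^{-2}[F_n]_{n_1^2}\le[F_n]_1/n_1 .
\]
This forces $[F_n]_1\le2|\lambda|$, and thus
\begin{equation}\label{eq:flat}
[F^\circ]_{n_1}\le2|\lambda|/n_1 .
\end{equation}

\medskip\noindent\emph{Step 2: perturbing the bridges.}
Write $\ba'\preceq\ba$ if $a_i'\in\{0,a_i\}$ for all $i$. With $\rho=n_1/2$, define a vector-valued polynomial on $\R^{dn}$ by
\[
Q(z)=\Big(\rho^{|\ba'|}\sum_{\ba\succeq\ba',\ \ba\ne0}c_\ba(z)\,e_{\ba-\ba'}(\beta)\Big)_{|\ba'|\le D}.
\]
By orthonormality,
\[
\ex\big[|Q(Z)|^2\mid\F_n\big]=\sum_{\ba\ne0}c_\ba(Z)^2\prod_{i:a_i\ne0}\big(1+\rho^{2|a_i|}\big)\le[F^\circ]_{n_1}^2 .
\]
Together with \eqref{eq:flat} and the exponential tails of $\|\beta_i\|$, this shows that, outside an event of probability $Cn_1^{-2}$,
\begin{equation}\label{eq:Qsmall}
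|Q(Z)|\le|\lambda|/100\qquad\text{and}\qquad\max_i\big(|Z_i|+\|\beta_i\|\big)\le D .
\end{equation}

Assume \eqref{eq:Qsmall}, and let $\varrho(\bx,\bB)\le n^{-6}$. By scaling, the increments and bridges of $\bx$ satisfy $|z-Z|\le n^{-4}$ and $\varrho(b_i,\beta_i)\le n^{-4}$. Put $\delta_{i,a}=e_a(b_i)-e_a(\beta_i)$. By \eqref{eq:lyons} and Lemma~\ref{lem:coef}, $|\delta_{i,a}|\le D^{C|a|}n^{-4}$ for $|a|\le D$. Hence
\[
\sum_{0<|a|\le D}\rho^{-2|a|}\delta_{i,a}^2\le1/n .
\]
Insert $e_a(b_i)=e_a(\beta_i)+\delta_{i,a}$ in \eqref{eq:expand} and expand. The coefficient of $\prod_{i:a_i'\ne0}\rho^{-|a_i'|}\delta_{i,a_i'}$ in $G(\bx)-c_0(z)$ is the $\ba'$ component of $Q(z)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
|G(\bx)-c_0(z)|\le(1+1/n)^{n/2}|Q(z)|\le2|Q(z)| .
\end{equation}

\medskip\noindent\emph{Step 3: perturbing the increments.}
Condition on $\beta$ and on all but the $j$th of the $dn$ coordinates of $Z$. As that coordinate varies, the cell is constant on consecutive intervals of length $\sqrt n/n_1^2\ge1$. Apply Lemma~\ref{lem:poly} to $\nabla^lQ$ on each of them, using the Euclidean norm on tensors. The maxima of the Gaussian density over these intervals have a bounded sum, so
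\[
\pr\big(|\partial_j\nabla^lQ(Z)|>n^2|\nabla^lQ(Z)|\big)\le CD^2/n^2 .
\]
Take a union bound over $j\le dn$ and $l\le D$. Outside an event of probability $n_1^{-2}$, we obtain $|\nabla^lQ(Z)|\le n^{3l}|Q(Z)|$ for all $l$. Taylor's formula then gives
\[
|Q(z)-Q(Z)|\le\tfrac2n|Q(Z)|\qquad\text{for }|z-Z|\le n^{-4}.
\]
The same argument gives $|c_0(z)-\lambda|\le\frac2n|\lambda|$. With \eqref{eq:Qsmall} and \eqref{eq:CS}, we conclude that $|G(\bx)-\lambda|\le|\lambda|/10$ whenever $\varrho(\bx,\bB)\le n^{-6}$. Take $C_0=6(1+2C_2)$.
\end{proof}

For Wiener measure, the margin estimate already follows by taking $G_\kappa=\langle w,S\rangle-r$ for all $\kappa$.

\subsection{From Brownian motion to elliptic diffusions}

The signature of $\Phi(\bx)$ is not polynomial in $\bx$. We therefore approximate $\Phi$, cell by cell, by maps for which it is. Constants may now depend on the vector fields.

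\begin{lemma}\label{lem:approx}
There is an integer $M=M(\gamma)\ge1$ with the following property. Let $q\ge21$ be an integer, let $n_0$ be a power of two that is large depending on $q$, and put $n_1=n_0^M$. Then there are maps $\Phi_\kappa:\X\to\X$ such that:
\begin{enumerate}
\item[(i)] for every functional $P$ of level $N$, the map $P\circ\Phi_\kappa$ is an $(n_0,(q^2+q)N)$-polynomial;
\item[(ii)] with probability at least $1-1/n_0$, we have $\|\bB\|\le\log^2n_0$ and
\[
\varrho\big(\Phi_{\kappa(\bB)}(\bx),\Phi(\bx)\big)\le n_0^{8-q/3}\qquad\text{whenever }\varrho(\bx,\bB)\le n_0^{-11}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $n=n_0$, $t_i=i/n$, and constants may depend on $q$. Define $V_{jv}=(\nabla V_v)V_j$ for nonempty words $v$. Sums over $v$ run over $1\le|v|\le q$.

\medskip\noindent\emph{Construction.}
For an array $\bg=(g_i^v)_{i\le n,\,1\le|v|\le q}$, measured in the maximum norm, consider the Euler scheme
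\begin{equation}\label{eq:euler}
u_0=0,\qquad u_i=u_{i-1}+\sum_vV_v(u_{i-1})\,g_i^v .
\end{equation}
Let $\bg(\bx)$ be the array $(S^v_{t_{i-1},t_i}(\bx))$, and let $\bx^\kappa$ be the polygon of mesh $1/n_1$ with increments $\kappa/n_1^2$. Let $T_{i,v}$ be the Taylor polynomial of degree $q$ of $\bg\mapsto V_v(u_{i-1}(\bg))$ at $\bg(\bx^\kappa)$. Define a path $\tilde y$ by $\tilde y_0=0$ and
\[
\tilde y_{t_{i-1},t}=\sum_vT_{i,v}(\bg(\bx))\,S^v_{t_{i-1},t}(\bx),\qquad t\in[t_{i-1},t_i].
\]
On each interval $\tilde y$ is controlled by $\bx$, so it has a canonical lift. Let $\Phi_\kappa(\bx)$ be the concatenation of these lifts.

Each $T_{i,v}(\bg(\bx))$ is an $(n,q^2)$-polynomial. A $k$-fold iterated integral of coordinates $S^v_{t_{i-1},\cdot}$ with $|v|\le q$ is a linear combination of coordinates of length at most $qk$. With Chen's identity, this proves (i).

\medskip\noindent\emph{The good event.}
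For $j\le i$ let
\[
J_{j,i}=(I+\Gamma_i)\cdots(I+\Gamma_{j+1}),\qquad\Gamma_l=\sum_v\nabla V_v(u_{l-1})\,g_l^v .
\]
At $\bg=\bg(\bB)$, the conditional mean and second moment of $\Gamma_l$ given the past are $O(1/n)$. So $\ex|J_{j,i}|^2\le C$. The polygonal interpolations of $B$ converge to $\bB$ in mean $\varrho$-distance at a polynomial rate \cite[Chapter~13]{FV}, and rounding changes their slopes by $O(1/n_1)$. For a suitable $M$, with probability at least $1-1/n$ we therefore have
\[
\|\bB\|\le\log^2n,\qquad\max_{j\le i}|J_{j,i}(\bg(\bB))|\le n^2,\qquad\varrho(\bx^{\kappa(\bB)},\bB)\le n^{-11}.
\]
Work on this event. Let $\mathcal U$ be the cube of radius $n^{-10}$ around $\bg(\bB)$. By \eqref{eq:lyons}, $|\bg|\le1$ on $\mathcal U$, and $\bg(\bx)\in\mathcal U$ whenever $\varrho(\bx,\bB)\le n^{-11}$.

\medskip\noindent\emph{Stability of the scheme.}
Suppose that all $|J_{j,i}(\bg)|\le2n^2$ at some $\bg\in\mathcal U$. Let $\tilde u$ start at zero and solve \eqref{eq:euler} up to an error $\epsilon\le n^{-7}$ at each step. Variation of constants gives
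\[
|\tilde u_i-u_i|\le2n^3\big(\epsilon+C\max_{j<i}|\tilde u_j-u_j|^2\big).
\]
By induction on $i$,
\begin{equation}\label{eq:stab}
\max_i|\tilde u_i-u_i|\le4n^3\epsilon .
\end{equation}
Applied at $\bg(\bB)$, this shows that $u_i$ and $\Gamma_i$ vary by at most $Cn^{-7}$ on $\mathcal U$. Variation of constants for $J$ then gives $\max|J|\le n^2+Cn^{-4}\max|J|$. So $|J_{j,i}|\le2n^2$ throughout $\mathcal U$.

Differentiate \eqref{eq:euler} $l$ times in a unit direction. We get $u_i^{(l)}=(I+\Gamma_i)u_{i-1}^{(l)}$ plus a source term. The source is a bounded combination of products of lower derivatives, either of total order $l$ with at least two factors, or of total order $l-1$. By induction on $l$, the source is $O(n^{6l-6})$ and $|u_i^{(l)}|\le Cn^{6l-3}$ for $l\le q+1$. Hence
\begin{equation}\label{eq:taylor}
|T_{i,v}(\bg)-V_v(u_{i-1}(\bg))|\le C(n^6\cdot n^{-10})^{q+1}\le n^{-q}\qquad\text{on }\mathcal U .
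\end{equation}

\medskip\noindent\emph{Comparison with the solution.}
Let $\varrho(\bx,\bB)\le n^{-11}$ and $\by=\Phi(\bx)$. Iterating the chain rule gives
\[
y_{t_{i-1},t}=\sum_vV_v(y_{t_{i-1}})\,S^v_{t_{i-1},t}(\bx)+E_i(t),
\]
where $E_i$ is a sum of $(q+1)$-fold iterated rough integrals of smooth bounded functions of $y$. Rescale the interval to $[0,1]$. Each integration then multiplies the controlled norm by at most $C\|\bx\|^Cn^{-\gamma}$, and scaling back costs $n^{2\gamma}$. Since $\gamma>\frac13$ and $\|\bx\|\le2\log^2n$, we find that $|E_i(t_i)|\le n^{-q/3}$ and that $E_i$ has controlled norm at most $n^{1-q/3}$.

Apply \eqref{eq:stab} at $\bg(\bx)$ with $\tilde u_i=y_{t_i}$, and use \eqref{eq:taylor}. This gives
\[
|T_{i,v}(\bg(\bx))-V_v(y_{t_{i-1}})|\le Cn^{3-q/3}.
\]
On each interval, the increments of $y$ and $\tilde y$ thus differ by at most $n^{4-q/3}$ in controlled norm, and their lifts by at most $n^{5-q/3}$. By Chen's identity, concatenating the $n$ pieces costs at most a further factor $n^3$. This proves (ii).
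\end{proof}

The image of a ball under $\Phi_\kappa$ is only known to be nearly dense in a ball. For functionals of bounded level, this is enough.

\begin{lemma}\label{lem:norming}
Let $\by\in\X$, $0<\rho\le1$ and $\Lambda=C\|\by\|$, with $C$ large depending on $d$ and $\gamma$. Let $P$ be a functional of level $N$. Suppose that every point within distance $\rho$ of $\by$ is within distance $\rho/(6\Lambda^2N^4)$ of a point where $|P|\le\theta$. Then $|P|\le2\theta$ within distance $\rho/\Lambda^2$ of $\by$.
\end{lemma}

\begin{proof}
We first give $\X$ a linear structure. Let $x^{[p]}$ be the polygonal interpolation of $x$ with mesh $2^{-p}$. Put $\Delta_px=x^{[p]}-x^{[p-1]}$, with $x^{[-1]}=0$. Let $\Pi=\sum_{p\ge0}x^{[p]}\otimes\Delta_px'$ and
\[
I(x,x')_{s,t}=\Pi_{s,t}-x_s\otimes x'_{s,t}
=\sum_{p\ge0}\Big(x^{[p]}_{s,t}\otimes(\Delta_px')_t+(x^{[p]}_s-x_s)\otimes(\Delta_px')_{s,t}\Big).
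\]
The $p$th term is at most $C\|x\|_\gamma\|x'\|_\gamma2^{-p\gamma}\min(2^{p(1-\gamma)}|t-s|,|t-s|^\gamma)$. Since $2\gamma<1$, summing gives $\|I(x,x')\|_{2\gamma}\le C\|x\|_\gamma\|x'\|_\gamma$.

By Chen's identity, the antisymmetric part of $\mathbb X-I(x,x)$ is the increment of a $2\gamma$-H\"older path $a$ with $a_0=0$. The map $\bx\mapsto(x,a)$ is a bijection from $\X$ onto a Banach space. It is bi-Lipschitz with constant $\Lambda$ on $\{\|x-y\|_\gamma\le2\}$. In this chart, $P$ is a polynomial of degree at most $N$ on every line. Indeed, the signature is the limit over partitions of the products of $1+(t-s,x_{s,t})+\mathbb X_{s,t}$, and $\mathbb X$ has degree at most two in $(x,a)$.

Let $\mathcal B$ be the chart ball of radius $\rho'=\rho/\Lambda$ around $\by$, and let $H=\sup_{\mathcal B}|P|<\infty$. Chebyshev's extremal inequality on lines through the centre gives $|P|\le3H$ on the concentric ball of radius $\rho'(1+N^{-2})$. By Markov's polynomial inequality, $P$ is $3N^4H/\rho'$-Lipschitz on each segment of half-length $\rho'/N^2$ centred at a point of $\mathcal B$.

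By hypothesis, each point of $\mathcal B$ is within chart distance $\rho'/(6N^4)$ of a point where $|P|\le\theta$. So $H\le\theta+H/2$. Finally, $\mathcal B$ contains the $\varrho$-ball of radius $\rho/\Lambda^2$ around $\by$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Margin estimate]\label{thm:margin}
Under Assumption~\ref{ass}, there are constants $C,c>0$ such that, for every $N\ge2$, every linear test $\Omega$ of level $N$ and every $\eta>0$,
\[
\mu(\partial_\eta\Omega)\le N^{C\log N}\eta^c .
\]
The exponent $c$ depends only on $d$ and $\gamma$. The constant $C$ depends also on the vector fields.
\end{theorem}

\begin{proof}
Put $C_3=MC_0+2$ and $q=3(C_3+8)$. This choice is not circular, since $M$ and $C_0$ do not depend on $q$. We may assume that $\eta$ is small. Let $n_0$ be the largest power of two with $n_0^{-C_3}\ge\eta$, let $n_1=n_0^M$, and put $c=1/C_3$.

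If $(q^2+q)N>D$, then $\log^2N\ge c'\log(1/\eta)$ for some $c'>0$, and the claimed bound exceeds one for large $C$. So assume $(q^2+q)N\le D$.

Let $P=\langle w,S\rangle-r$. The maps $G_\kappa=P\circ\Phi_\kappa$ are $(n_1,D)$-polynomials. With probability at least $1-2/n_0$, the conclusions of Proposition~\ref{prop:core} and Lemma~\ref{lem:approx}(ii) both hold. On this event, $\|\bY\|$ and the Lipschitz constant of $\Phi^{-1}$ near $\bY$ are bounded by powers of $\log n_0$.

Put $\rho=n_0^{1-C_3}$. Every $\by$ with $\varrho(\by,\bY)\le\rho$ equals $\Phi(\bx)$ for some $\bx$ with
\[
\varrho(\bx,\bB)\le n_0\rho=n_1^{-C_0}\le n_0^{-11}.
\]
So $\by$ is within $n_0^{8-q/3}=\rho/n_0$ of the point $\Phi_{\kappa(\bB)}(\bx)$, at which $|P-\lambda|\le|\lambda|/10$.

Since $6\Lambda^2N^4\le n_0$, Lemma~\ref{lem:norming} applies to $P-\lambda$ with centre $\bY$. It gives $|P-\lambda|\le|\lambda|/5$ within distance $\rho/\Lambda^2\ge\eta$ of $\bY$. On that ball, $P$ is therefore everywhere positive, everywhere negative or identically zero. Hence $\mu(\partial_\eta\Omega)\le2/n_0\le4\eta^c$, and the factor $4$ is absorbed in $N^{C\log N}$.
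\end{proof}

\section{Error bounds for linear signature tests}

Throughout this section $N\ge2$. The constants $C,c>0$ never depend on $N$, $w$, $r$ or $L$.

\subsection{Power bounds via transportation cost}

Let $W(\mu,\nu)$ be the infimum of $\ex[\varrho(\mathbf X,\mathbf X')\wedge1]$ over all couplings $\mathbf X\sim\mu$, $\mathbf X'\sim\nu$.

\begin{theorem}[Type-II error]\label{thm:typeII}
Under Assumption~\ref{ass}, for every probability measure $\nu$ on $\X$ and every linear test $\Omega$ of level $N$,
\[
|\nu(\Omega)-\mu(\Omega)|\le N^{C\log N}W(\mu,\nu)^c,
\]
with constants independent of $\nu$. In particular, $\PII\ge1-\PI-N^{C\log N}W(\mu,\nu)^c$.
\end{theorem}

\begin{proof}
If the decisions at $\mathbf X$ and $\mathbf X'$ differ, then $\mathbf X\in\partial_\eta\Omega$ or $\varrho(\mathbf X,\mathbf X')\ge\eta$. For $\eta\le1$, this gives
\[
|\nu(\Omega)-\mu(\Omega)|\le\mu(\partial_\eta\Omega)+W(\mu,\nu)/\eta .
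\]
Take $\eta=W(\mu,\nu)^{1/2}$ and apply Theorem~\ref{thm:margin}.
\end{proof}

\begin{remark}
The laws of $B$ and $(1+\delta)B$ are singular for every $\delta\in(0,1)$, so their relative entropy is infinite. Their transportation cost is $O(\delta)$. A linear test of level $N$ can therefore achieve $\PI+\PII\le\frac12$ only if $\delta\ge N^{-C\log N}$.
\end{remark}

\subsection{Calibration on discrete and non-Gaussian streams}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ in $\R^d$, with mean zero, identity covariance and a finite moment of some order $p>6$. Let $W^L$ be the polygon with $W^L_{k/L}=L^{-1/2}\sum_{j\le k}\xi_j$. Let $Y^L$ be the polygon through the samples $Y_{k/L}$ of the diffusion in Assumption~\ref{ass}. Constants may now depend on the law of $\xi_1$.

\begin{theorem}[Type-I error]\label{thm:typeI}
Let $(X,X^L)$ be either $(B,W^L)$ or $(Y,Y^L)$. For all $L\ge1$,
\[
\sup_{w,r}\Big|\pr\big(\langle w,S_N(X^L)\rangle>r\big)-\pr\big(\langle w,S_N(X)\rangle>r\big)\Big|\le N^{C\log N}L^{-c}.
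\]
\end{theorem}

\begin{proof}
Choose $\gamma\in(\frac13,\frac12-\frac1p)$. By Theorem~\ref{thm:typeII}, it suffices to couple the two lifts so that $\ex\varrho\le CL^{-c}$.

The Burkholder--Davis--Gundy inequality shows that all the lifts involved satisfy
\[
\|X_{s,t}\|_{L^p}\le C|t-s|^{1/2},\qquad\|\mathbb X_{s,t}\|_{L^{p/2}}\le C|t-s|,
\]
uniformly in $L$; see also \cite{BFH}. We claim that, under a suitable coupling, the increments and L\'evy areas of $X$ and $X^L$ differ by $O(L^{-1/12})$ in $L^1$, uniformly in $s$ and $t$.

Cut $[s,t]$ at the multiples of some $h\in L^{-1}\mathbb N$. The area of each process is that of the resulting polygon plus the areas of the pieces. The latter have a sum of $L^2$ norm $O(h^{1/2})$. For $B$ and $W^L$ this holds because they are independent and centred. For $Y$ their sum is an It\^o integral against $dY$ with an integrand of size $h^{1/2}$.

For $(Y,Y^L)$ take $h=1/L$. The pieces of $Y^L$ have no area, and the two polygons differ only in their endpoints, by $O(L^{-1/2})$. This gives the claim.

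For $(B,W^L)$ we use the strong approximation of G\"otze and Zaitsev \cite{GZ}: there is a coupling with independent standard Gaussian vectors $\zeta_j$ such that $\ex\max_{k\le L}|\sum_{j\le k}(\xi_j-\zeta_j)|^p\le CL$. It gives $\|\sup_t|W^L_t-B_t|\|_{L^2}\le CL^{-1/4}$. The polygon areas then differ by $O(h^{-1}L^{-1/4})$ in $L^1$, and $h\asymp L^{-1/6}$ proves the claim.

Interpolate between the claim and the moment bounds. For $p'<p$ and $\gamma'<\frac12$, the two levels differ by at most $CL^{-c}|t-s|^{\gamma'}$ in $L^{p'}$ and $CL^{-c}|t-s|^{2\gamma'}$ in $L^{p'/2}$. Choose $\gamma'-1/p'>\gamma$. The Kolmogorov criterion for rough path distances \cite[Theorem~3.3]{FH} gives $\ex\varrho\le CL^{-c}$.
\end{proof}

The bound tends to zero for levels up to $\exp(c\sqrt{\log L})$. This is far beyond the level at which the two feature vectors have mutually singular laws.

\begin{corollary}[Linear versus nonlinear tests]\label{cor:sep}
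Let $d\ge2$, let $L$ be large, and test the law of $B$ against that of $W^L$.
\begin{enumerate}
\item[(i)] For $N\ge C\log L$, some Borel function of $S_N$ gives a test with $\PI=\PII=0$.
\item[(ii)] For $N\le\exp(c\sqrt{\log L})$, every linear test of level $N$ has $\PI+\PII\ge1-L^{-c}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (ii) follows from Theorem~\ref{thm:typeI}. For (i), discard the time coordinate. By H\"ormander's theorem, the truncated log-signature of $B$ has a density on the free nilpotent Lie algebra of step $N$. By Witt's formula, that algebra has dimension at least $c\,d^N/N$, which exceeds $dL$. The truncated log-signature of $W^L$ lies in the image of $\R^{dL}$ under a polynomial map. This image is a $\sigma$-compact null set, and we reject on it.
\end{proof}

\begin{remark}[Dependence on $N$]\label{rem:sharp}
Choose a nonzero polynomial $f$ of degree at most $L$ with zero integral over each interval $[\frac{k-1}L,\frac kL]$. The functional $(\int_0^1f\,dx^1)^2$ has level $2L+2$. It vanishes at $W^L$ and is almost surely positive at $B$. So the supremum in Theorem~\ref{thm:typeI} equals one at that level. Consequently $N^{C\log N}$ cannot be replaced by $N^{o(1)}$ in Theorems~\ref{thm:margin}, \ref{thm:typeII} or \ref{thm:typeI}.
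\end{remark}

\subsection{Brownian motion with a spike}

Let $d=1$ and let $\mu$ be Wiener measure. After rescaling to $[0,1]$, the alternative $\nu_\varepsilon$ of \cite[Section~4.1]{GJLLS} is the law of
\[
X=B+\varepsilon h_\theta,\qquad h_\theta(t)=\sqrt{(t-\theta)^+\wedge\tfrac12},
\]
with $\theta$ uniform on $[0,\frac12]$ and independent of $B$. The model goes back to Davis and Monroe \cite{DM}. It is known that $\nu_\varepsilon\ll\mu$ for $\varepsilon<\sqrt8$ and $\nu_\varepsilon\perp\mu$ for $\varepsilon>\sqrt8$; see \cite[Section~4.1]{GJLLS}, where this is credited to Hitchcock (1992).

Above the threshold a perfect test exists, yet the experiments in \cite{GJLLS} show only a gradual gain. We show that even the best linear test improves slowly there. Let $\PII^*(N)$ be the infimum of $\PII$ over linear tests of level $N$ with $\PI\le\alpha$.

\begin{theorem}\label{thm:spike}
There are absolute constants $C,c>0$ such that, for $\alpha\in(0,1)$, $\Delta>0$, $\varepsilon=\sqrt8+\Delta$ and $N\ge N_0(\alpha,\Delta)$,
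\[
N^{-C\Delta^2\log N}\le\PII^*(N)\le N^{-c\Delta^2}.
\]
\end{theorem}

\begin{proof}
Take $\gamma=\frac25$. For small $\delta>0$ put
\[
k_\theta(t)=(t-\theta)^{-1/2}\,\mathbf 1\{\delta\le t-\theta\le\tfrac12\},\qquad T=\|k_\theta\|_{L^2}^2=\log\frac1{2\delta},\qquad h_\theta^\delta=\frac12\int_0^\cdot k_\theta .
\]
Then $\|h_\theta-h_\theta^\delta\|_\gamma\le\delta^{1/10}$.

\medskip\noindent\emph{Lower bound.}
Let $\varepsilon'=(\sqrt8-\Delta)^+$. The measure $\nu_{\varepsilon'}\ll\mu$ is a mixture of translates of $\mu$, so it is quasi-invariant under Cameron--Martin shifts. The zero set of its density is thus almost invariant under these shifts, and is null by the zero--one law. Hence $\mu\ll\nu_{\varepsilon'}$.

Fix a test with $\PI\le\alpha$. By Theorem~\ref{thm:margin}, we have $\mu(\partial_\eta\Omega)\le(1-\alpha)/4$ for $\eta=N^{-C\log N}$ and large $N$. For a suitable $R=R(\alpha)$, the set
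\[
E=\{x\notin\Omega\cup\partial_\eta\Omega:\ \|x\|_\gamma\le R\}
\]
then has $\mu(E)\ge(1-\alpha)/2$. By absolute continuity, $\nu_{\varepsilon'}(E)\ge b$ for some $b=b(\alpha,\Delta)>0$.

Take $\delta=\eta^{20}$ and $X'=B+\varepsilon'h_\theta+(\varepsilon-\varepsilon')h_\theta^\delta$. If $X'\in E$, then $\varrho(X,X')\le(R+2)\varepsilon\eta^2<\eta$, so $X\notin\Omega$. Apply the Cameron--Martin formula conditionally on $\theta$, followed by Cauchy--Schwarz:
\[
b^2\le\nu_{\varepsilon'}(E)^2\le\pr(X'\in E)\,e^{(\varepsilon-\varepsilon')^2T/4}\le\PII\,e^{\Delta^2T}.
\]
Since $T\le C\log^2N$, the lower bound follows for large $N$.

\medskip\noindent\emph{Upper bound.}
Let $e^T$ be an integer, and put $\theta_j=j\delta$ for $1\le j\le e^T$. By mollification and Jackson's theorem, there are polynomials $p_j$ of degree at most $\delta^{-C}$ with $\|p_j-k_{\theta_j}\|_{L^3}\le1$. Put $U_j=\int_0^1p_j\,dX$ and $l=\lceil T^2\rceil$. Reject when
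\[
\sum_jU_j^{2l}>\big((\sqrt2+\Delta/4)T\big)^{2l}.
\]
This is a linear test of level at most $e^{CT}$.

Under $H_0$, each $U_j$ is a centred Gaussian with standard deviation at most $\sqrt T+1$. By a union bound, $\max_j|U_j|\le(\sqrt2+\Delta/8)T$ with probability tending to one. Since $e^{T/(2l)}\to1$, we get $\PI\to0$.

Under $H_1$, condition on $\theta$ and choose $j$ with $\theta\le\theta_j\le\theta+\delta$. Then $\int k_{\theta_j}\,dh_\theta\ge\frac12\log\frac1{4\delta}$, and $\dot h_\theta$ is bounded in $L^{3/2}$. So $U_j$ has mean at least $(\sqrt2+\Delta/2)T-O(1)$. The test rejects once $U_j>(\sqrt2+\Delta/4)T$, and therefore $\PII\le e^{-\Delta^2T/64}$ for large $T$. Take $T$ to be a small multiple of $\log N$.
\end{proof}

\section{Conclusion}

A linear test of level $N$ has exponentially many parameters, but on typical paths of an elliptic diffusion its decision is unchanged by all perturbations of size $N^{-C\log N}$. This one fact makes thresholds robust to discretisation and limits the power against nearby alternatives. It also separates linear from nonlinear uses of the truncated signature.

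Two problems remain open. The first is whether the true resolution is polynomial in $N$; the extra logarithm here is the number of halving steps. The second is to treat hypoelliptic equations and fractional drivers, where the invertibility of $\Phi$ and the independence of the bridges are not available.

\end{document}
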